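# The Communication Cost of Orthogonality in Simultaneous Eigenvector Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block eigensolvers, including orthogonalization-free ones, couple their $N$ vectors through $N\times N$ matrices of inner products. We determine how much of this coupling is necessary. Let the target eigenspace be separated by a gap $\gamma$. We construct a method with which $p\leqslant N$ processors compute an orthonormal basis to high accuracy, using $\tilde O(N/(\gamma p))$ operator products each and a single exchange of $\tilde O(p^2)$ numbers. Our main result is a matching lower bound. If the output of a method is given, once the exchanged data are fixed, by a linear recurrence with $q\geqslant1/\gamma$ products, then the method needs $\Omega((N/(\gamma q))^2)$ numbers. No stability assumption is made. The bound covers all block Krylov methods and the practical iteration of Wang and Zhou. For arbitrary adaptive algorithms with small failure probability, we determine how many processors must send messages. In particular, there is essentially no parallel speedup without communication.

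## 1. Introduction

Electronic structure theory and modal analysis call for an orthonormal basis of the eigenspace belonging to the $N$ lowest eigenvalues of a large symmetric operator. Applying the operator to $N$ vectors is perfectly parallel, since each processor can work on its own vectors. Making these vectors orthogonal couples all of them and forces the processors to synchronize.

Several techniques reduce this cost. Chebyshev filtering makes orthogonalization less frequent [22]. Communication-optimal factorizations reorganize it [4, 9], and sketching shortens the vectors that enter the inner products [3, 12]. All of these still form matrices with at least $N^2$ entries. The lower bounds in [4, 9] concern data movement in dense matrix algorithms, and do not address the case in which every processor can apply the operator. Spectrum slicing [16] decouples vectors that belong to distant eigenvalues, but not those within a tight cluster. A multiple eigenvalue can be split by a random perturbation [14], after which Lanczos vectors must be kept orthogonal.

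Gradient flows offer a way to dispense with explicit orthogonalization. Dai, Wang, and Zhou [8] gave a scheme that preserves the Gram matrix. Wang and Zhou introduced the quasi-Grassmannian flow [19], along which the Gram matrix tends to the identity. They discretized it by a predictor–corrector iteration [20] and later gave a variant based on the inverse operator [21]. These methods are motivated in part by the cost of synchronization, yet they evaluate $N\times N$ matrices of inner products at every step. The question behind them therefore remains: how much must the vectors know about one another in order to become orthogonal?

We answer this question for a class of methods that includes the practical iteration of [20]. Let $q$ be the number of operator products in the recurrence that generates the vectors, and let $\gamma$ be the gap. Up to logarithmic factors, the number of bits that must be exchanged is

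$$b=\left(\frac{N}{\gamma q}\right)^2.\tag{1.1}$$

Our results are the following.

- **A method with one synchronization** (Theorem 3.3). It has linear speedup in operator products on any number $p\leqslant N$ of processors, and it exchanges $\tilde O(p^2)$ numbers. This amount depends only logarithmically on $N$ and on the size of the discretization.
- **A matching lower bound** (Theorem 4.3 and Corollary 4.4). For a fixed gap, a block Krylov method with polylogarithmically many iterations needs $\tilde\Omega(N^2)$ inner products of working precision, whether or not it orthogonalizes explicitly. The same theorem gives the optimal depth for computing all but $k$ of the vectors without communication.
- **A lower bound for arbitrary algorithms** (Theorem 4.6). If only $p_s$ processors send messages and the failure probability is small, then some processor needs $\Omega(N/(\gamma(p_s+1)))$ products. This is also sharp up to logarithmic factors.

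To our knowledge, neither the upper nor the lower bound in (1.1) was known. The lower bound turns a recurrence that produces a basis into a test for the dimension of the eigenspace. A power iteration on the orthogonality defect makes the error probability of this test exponentially small in $(N/(\gamma q))^2$. Since the dimension is hard to test, each individual recurrence can succeed on only an exponentially small set of operators.

We use several known ideas. Wishart matrices as hard instances for adaptive products, together with their Schur complement structure, come from Braverman, Hazan, Simchowitz, and Woodworth [5]. Rank testing by products was studied in [17]. Applying a spectral projector through a polynomial is standard [11, 22]. Our initial data are a variant of the transform of Ailon and Chazelle [1]. For them we prove a structured analogue, with logarithmic losses, of the singular value bound of Rudelson and Vershynin [15]; see [6, 7] for related results. Its last step adapts an argument from Nyström approximation [2].

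Section 2 fixes the problem and the computational models. Section 3 presents the method, and Section 4 proves the lower bounds. Section 5 discusses the scope of the results. The auxiliary lemmas are proved in Appendix A.

## 2. Problem setting

After discretization and the choice of an orthonormal basis, the operator is a real symmetric $n\times n$ matrix $H$. We shift and scale it so that $0\leqslant H\leqslant I$, and write its eigenvalues as

$$\lambda_j=\sin^2(\vartheta_j/2),\qquad 0\leqslant\vartheta_1\leqslant\dots\leqslant\vartheta_n\leqslant\pi .$$

For $1\leqslant N<n$ and $0<\gamma\leqslant1$, let $\mathcal H(n,N,\vartheta,\gamma)$ be the class of such matrices with

$$\vartheta_N\leqslant\vartheta-\gamma,\qquad \vartheta_{N+1}\geqslant\vartheta+\gamma .$$

As in Chebyshev filtering, the parameters of the class are given. With a suitable $\vartheta$, one can always take $\gamma=\lambda_{N+1}-\lambda_N$. For a nonnegative discrete elliptic operator $L$, one may use $H=L(L+c)^{-1}$ with $c$ comparable to its $(N+1)$st eigenvalue. A product with $H$ is then a source problem, and $\gamma$ is comparable to the relative gap of $L$.

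Let $\mathcal E$ be the span of the first $N$ eigenvectors, and let $P$ be the orthogonal projector onto $\mathcal E$.

**Definition 2.1.** A matrix $U\in\mathbb R^{n\times m}$ is an *$\epsilon$-frame* if $\|U-V\|\leqslant\epsilon$ for some $V$ with orthonormal columns in $\mathcal E$. It is an *$\epsilon$-basis* if also $m=N$.

An $\epsilon$-basis is the object to which the iteration of [20] converges. Lower bounds for computing it also hold for computing individual eigenvectors.

In a *parallel algorithm*, $p$ processors share a random seed that is independent of $H$. Each processor can multiply $H$ by vectors of its choice, compute locally, and send messages. Each column of $U$ is output by a prescribed processor.

A *linear recurrence of depth $q$* maps $x\in\mathbb R^m$ to $Ux=y_{q+1}$ by

$$y_t=F_tx+\sum_{i<t}F_{ti}Hy_i,\qquad t=1,\dots,q+1,\tag{2.1}$$

where $F_t\in\mathbb R^{n\times m}$ and $F_{ti}\in\mathbb R^{n\times n}$ are arbitrary. The transpose can also be applied with $q$ products, because

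$$U^\top z=\sum_tF_t^\top z_t,\qquad z_{q+1}=z,\qquad z_i=H\sum_{t>i}F_{ti}^\top z_t\quad(i\leqslant q).\tag{2.2}$$

**Definition 2.2.** A *linear method of depth $q\geqslant1$ with $b$ bits* proceeds as follows. An arbitrary rule, with full knowledge of $H$ and the seed, chooses a message $\tau\in\{0,1\}^b$. A decoder that knows only $\tau$ and the seed makes at most $q$ adaptive products with $H$ and then specifies a recurrence (2.1). The output is the matrix $U$ of this recurrence.

Two families of methods have this form.

- Suppose that all processors generate their columns by a common recurrence, and that each makes at most $q$ products. One processor serves as the decoder, and $\tau$ is everything it receives, in any number of rounds.
- A block Krylov method returns $U=\sum_{t\leqslant q}H^tU_0C_t$. Here $U_0$ depends only on the seed, and the matrices $C_t$ are functions of the computed inner products. Let $\tau$ be the record of these rounded inner products, and evaluate $Ux$ by Horner's rule. Examples are subspace iteration, Chebyshev filtering, block Lanczos, and Algorithm 2 of [20]. In the last of these, each predictor update and each corrector raises the degree by one.

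Our notation is collected in the table below. Throughout, $0<\epsilon,\delta\leqslant1/2$.

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
| $\epsilon$, $\delta$ | accuracy and failure probability |
| $\ell$ | $\log(n/(\gamma\epsilon\delta))$ |
| $c$, $C$ | positive absolute constants, which may change between occurrences |
| $\tilde O$, $\tilde\Omega$ | bounds up to a factor $\ell^C$ |
| $\operatorname{pol}(B)$ | the polar factor $B(B^\top B)^{-1/2}$ |

We call an event *likely* if its failure probability can be made smaller than any prescribed fixed power of $e^{-\ell}$ by adjusting the constants. Since $n\leqslant e^\ell$, an intersection of polynomially many likely events is likely.

## 3. A method with a single synchronization

### 3.1. The scheme

On an eigenspace with eigenvalue $-1$, the flow of [19] reduces to $\dot U=U(I-U^\top U)$, whose limit is $\operatorname{pol}(U_0)$. This limit is an odd matrix function of the initial data. A single column of it can therefore be computed from products with $U_0$ and $U_0^\top$, without reference to the other computed columns.

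The number of products is proportional to the condition number of $U_0$, which is of order $N$ for random data. However, the ill-conditioning is caused by the last few columns. We divide the columns into blocks of geometrically decreasing size and communicate only in the last block.

The initial data are *sketches*, defined as follows. Let $\bar n$ be the smallest power of two with $\bar n\geqslant2n$. From the $\bar n\times\bar n$ Walsh–Hadamard matrix, delete the rows hit by $\bar n/2$ independent uniform draws. Keep the first $n$ remaining rows and multiply them by independent random signs. Call the result $W\in\{\pm1\}^{n\times\bar n}$. A sketch is a matrix $\Omega$ whose columns are, given $W$, independent copies of

$$\omega=W\sum_{l=1}^{\zeta}g_le_{i_l},\qquad \zeta=\lceil C\ell^8\rceil .\tag{3.1}$$

Here the $g_l$ are standard normal, the $i_l$ are uniform indices, and all are independent. A sketch with at most $n$ columns, and its transpose, can be applied in $\tilde O(n)$ operations.

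Let $k_0=\lceil C\ell\rceil$ and $\bar p=\max\{p,k_0\}$. Set $r_1=N$, and let $r_{j+1}=\lceil r_j/2\rceil$ as long as $r_j\geqslant2\bar p$. This stops at an index $J\leqslant2\ell$ with $p\leqslant r_J<2\bar p$. Put $r_{J+1}=0$, and let $\Omega_j$ be independent sketches with $r_j-r_{j+1}$ columns. The scheme is

$$B_j=P(\Omega_1,\dots,\Omega_{j-1}),\qquad R_j=P-\operatorname{pol}(B_j)\operatorname{pol}(B_j)^\top,\qquad U_j=\operatorname{pol}(R_j\Omega_j),\tag{3.2}$$

with $R_1=P$. The matrices $P$, $B_j$, and $R_j$ are never formed. They are applied to single vectors through the recurrences of Section 3.2.

**Algorithm 1** (executed by every processor).

1. Generate $\Omega_1,\dots,\Omega_J$ from the seed, and take an equal share of the column indices of each block.
2. For each $j<J$ and each owned index $i$, output $U_je_i$.
3. For each owned index $i$ of block $J$, compute $Se_i$, where $S=\Omega_J^\top R_J\Omega_J$. Round its entries to $O(\ell)$ bits and broadcast them.
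4. Symmetrize the received matrix $S$. For each owned index $i$ of block $J$, output $R_J\Omega_JS^{-1/2}e_i$.

### 3.2. Polynomial approximation and conditioning

We need two lemmas. The first is a standard Chebyshev approximation, stated with explicit coefficients and an error bound for inexact products.

**Lemma 3.1.** *Let $0<\theta<\pi$, $0<w\leqslant1$, and $0<\eta\leqslant1/2$. Put $d=\lceil2w^{-1}\log(2/\eta)\rceil$, $\sigma=w/\sqrt{2\log(2/\eta)}$, and*

$$f=\frac\theta\pi+\sum_{t=1}^d\frac{2\sin t\theta}{\pi t}\,e^{-\sigma^2t^2/2}\,T_t ,$$

*where $T_t$ is the Chebyshev polynomial of degree $t$. Then $|f(\cos\phi)-\mathbf 1_{\phi<\theta}|\leqslant2\eta$ for $\phi\in[0,\pi]$ with $|\phi-\theta|\geqslant w$.*

*Moreover, let $Y$ be symmetric with $\|Y\|\leqslant1$. Suppose that each product $Yy$ is computed with error at most $\eta'\|y\|$, where $4d^2\eta'\leqslant1$. Then the three-term recurrence computes $f(Y)x$ with $d$ products and error at most $4d^2\eta'\|x\|$.*

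The choice $Y=I-2H$, $\theta=\vartheta$, $w=\gamma$ approximates $P$. If the singular values of $B$ lie in $[\beta/\kappa,\beta]$, we take

$$Y=\frac1\beta\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad\theta=\frac\pi2,\qquad w=\frac1\kappa .$$

Then $2f-1$ is odd, and the off-diagonal blocks of $2f(Y)-I$ are within $4\eta$ of $\operatorname{pol}(B)$ and $\operatorname{pol}(B)^\top$.

The second lemma describes how the conditioning deteriorates as the columns fill a subspace.

**Lemma 3.2.** *There is a number $\rho=\ell^C$ with the following property. Let $V\in\mathbb R^{n\times r}$ be fixed with orthonormal columns. Let $\Omega$ consist of at most $2\ell$ independent sketches with $m\leqslant r$ columns in total. It is likely that*

$$\|V^\top\Omega\|\leqslant\rho\sqrt r\qquad\text{and}\qquad\sigma_{\min}(V^\top\Omega)\geqslant e^{-C\ell}.$$

*If $r-m\geqslant k_0$, it is also likely that*

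$$\sigma_{\min}(V^\top\Omega)\geqslant\frac{r-m}{\rho\sqrt r}.$$

### 3.3. Orthogonality and cost

**Theorem 3.3.** *Let $H\in\mathcal H(n,N,\vartheta,\gamma)$ and $1\leqslant p\leqslant N$. With probability at least $1-\delta$, Algorithm 1 outputs an $\epsilon$-basis. Moreover:*

1. *Each processor makes $\tilde O(N/(\gamma p))$ products with $H$ and $\tilde O(nN/(\gamma p)+p^3)$ other operations.*
2. *The only communication is one round, in which fewer than $4\bar p^2$ numbers of $O(\ell)$ bits are broadcast.*
3. *The algorithm is a linear method of depth $\tilde O(N/(\gamma p))$ with $\tilde O(p^2)$ bits. Its first $N-r_J>N-2\bar p$ columns require no communication.*

*Proof.* We apply Lemma 3.2 with $V=I$, with $V$ a basis of $\mathcal E$, and, conditionally on $\Omega_1,\dots,\Omega_{j-1}$, with $V$ a basis of the range of $R_j$. With probability at least $1-\delta$, all sketches have norm at most $\rho\sqrt n$, and the singular values satisfy

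$$\begin{aligned}
\sigma(B_j)&\subset\big[r_j/(\rho\sqrt N),\ \rho\sqrt N\big], &&2\leqslant j\leqslant J,\\
\sigma(R_j\Omega_j)&\subset\big[\sqrt{r_j}/(2\rho),\ \rho\sqrt{r_j}\big], &&j<J,\\
\sigma(R_J\Omega_J)&\subset\big[e^{-C\ell},\ \rho\sqrt{r_J}\big].
\end{aligned}\tag{3.3}$$

The first line shows that $R_j$ is the orthogonal projector onto $\mathcal E\cap(\operatorname{ran}B_j)^\perp$ and has rank $r_j$. This is the rank used in the other two lines.

For $i<j$ we have

$$\operatorname{ran}U_i\subset\operatorname{ran}B_{i+1}\subset\operatorname{ran}B_j,\qquad \operatorname{ran}U_j\subset\operatorname{ran}R_j .$$

Hence $U_i^\top U_j=0$, and $(U_1,\dots,U_J)$ is an exactly orthonormal basis of $\mathcal E$. Also $U_J=R_J\Omega_JS^{-1/2}$.

We evaluate (3.2) by Lemma 3.1, with the intervals in (3.3) as parameters. The recurrences are nested at most three deep: for $P$, for $\operatorname{pol}(B_j)$, and for $\operatorname{pol}(R_j\Omega_j)$. In particular, $R_j$ is not evaluated through $R_{j-1}$. Each level adds an error $O(\eta)$ and multiplies the incoming error by at most $e^{C\ell}\log^2(2/\eta)$. In the last block we use

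$$\|S^{-1/2}-\tilde S^{-1/2}\|\leqslant\tfrac12\mu^{-3/2}\|S-\tilde S\|\qquad(S,\tilde S\geqslant\mu I),$$

which, by (3.3), costs another factor $e^{C\ell}$. Thus we may take $\eta$ and the rounding error equal to $e^{-C'\ell}$, with $C'$ a large constant, and every column has error at most $\epsilon/n$. The output is an $\epsilon$-basis.

With this $\eta$, one application of $P$ takes $O(\ell/\gamma)$ products. By (3.3), one application of $R_j$ takes $\tilde O(N/r_j)$ applications of $P$ and of sketches. For $j<J$, one application of $U_j$ takes $\tilde O(1)$ applications of $R_j$. Each column of block $J$ takes two applications of $R_J$. A column of any block $j$ therefore costs

$$\tilde O\big(N/(\gamma r_j)\big)\tag{3.4}$$

products, with $\tilde O(n)$ other operations per product.

Since $r_j\geqslant p$, a processor owns at most $2r_j/p$ columns of block $j$. Summing over the $J\leqslant2\ell$ blocks, and adding $\tilde O(\bar p^3)$ operations for $S^{-1/2}$, proves the first assertion. The second holds because $S$ has order $r_J<2\bar p$.

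Once $S$ has been broadcast, all coefficients are fixed. The computed map $(x_1,\dots,x_J)\mapsto\sum_jU_jx_j$ is then a recurrence (2.1), whose depth is at most the sum of (3.4) over $j$. This proves the third assertion. ∎

The same estimates allow errors of size $e^{-C\ell}\|y\|$ in the products $Hy$. Source problems may therefore be solved iteratively.

## 4. Lower bounds

Throughout this section,

$$N\geqslant8,\qquad n\geqslant8N,\qquad\gamma=\frac N{18n},\qquad0<\epsilon\leqslant n^{-8},\qquad\mathcal H=\mathcal H(n,N,\gamma,\gamma).\tag{4.1}$$

The ratio $n/N$ is free, so every order of magnitude of $\gamma\leqslant1/144$ is covered. The bounds extend to larger dimensions with the same $N$ and $\gamma$, by replacing $H$ with $H\oplus I$.

Let $\mathbb P_\nu$ denote the law of

$$H=\frac1{9n}GG^\top,\qquad G\in\mathbb R^{n\times(n-\nu)}\ \text{with independent standard normal entries}.$$

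Under $\mathbb P_\nu$, the kernel of $H$ has dimension $\nu$. We state two auxiliary results and then prove the lower bounds.

**Lemma 4.1.** *We have $\mathbb P_N(H\in\mathcal H)\geqslant1-2^{-N}$. If $N/2\leqslant\nu\leqslant N$ and $j\geqslant1$, then*

$$\mathbb P_\nu\big(H\text{ has at least }j\text{ eigenvalues in }(0,\epsilon]\big)\leqslant\epsilon^{jN/16}.$$

The next lemma limits what products reveal about the dimension of the kernel. Its multiplicative form remains useful for events of extremely small probability.

**Lemma 4.2.** *Let $\mathcal A$ be the event that a randomized test, making at most $n/4$ adaptive products with $H$, accepts. For every integer $0\leqslant s\leqslant N$,*

$$\mathbb P_N(\mathcal A)^2\leqslant e^{s^2/2}\,\mathbb P_{N-s}(\mathcal A),\qquad\mathbb P_{N-s}(\mathcal A)^2\leqslant e^{s^2/2}\,\mathbb P_N(\mathcal A).$$

Both lower bounds use the symmetric *defect matrix* of $U\in\mathbb R^{n\times m}$,

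$$D=I_m-U^\top U+\epsilon^{-1}U^\top HU .$$

It has two properties.

**(D1)** If $H\in\mathcal H$ and $U$ is an $\epsilon$-frame, then $\|D\|\leqslant4\epsilon$.

Indeed, $\mathcal E=\ker H$ for $H\in\mathcal H$. Write $U=V+\Delta$ with $V^\top V=I$, $HV=0$, and $\|\Delta\|\leqslant\epsilon$. Then $\|I-U^\top U\|\leqslant3\epsilon$ and $\|U^\top HU\|\leqslant\epsilon^2$.

**(D2)** If $H\geqslant0$ has at most $m-j$ eigenvalues in $[0,\epsilon]$, then $D$ has at least $j$ eigenvalues in $[1,\infty)$, for every $U$.

Indeed, consider the vectors $x$ for which $Ux$ is orthogonal to the corresponding eigenvectors. They form a subspace of dimension at least $j$, on which $x^\top Dx\geqslant\|x\|^2$.

We shall run algorithms on matrices outside $\mathcal H$. A decoder or processor that would exceed its budget of products, or would produce no output, is understood to output zero.

### 4.1. The amount of communication

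**Theorem 4.3.** *Assume (4.1), and suppose that*

$$K=\left\lfloor\min\left\{\frac{N}{288\,\gamma q},\ \frac N8\right\}\right\rfloor\geqslant1 .$$

*Let $0\leqslant k\leqslant K$. Suppose that a linear method of depth $q$ with $b$ bits outputs, for every $H\in\mathcal H$, an $\epsilon$-frame with $N-k$ columns with probability at least $1/2$. Then*

$$b\geqslant\frac{K^2}8\log_2\frac1\epsilon-3 .$$

*Proof.* Fix the seed and a message $\tau$, and put $m=N-k$. For every $H$, the decoder specifies a recurrence, with matrix $U$ and defect matrix $D$. Let

$$\pi_\tau=\mathbb P_N(H\in\mathcal H\text{ and }U\text{ is an }\epsilon\text{-frame}).$$

We claim that

$$\pi_\tau\leqslant3\,\epsilon^{K^2/8}.\tag{4.2}$$

Consider the following test. Run the decoder, draw an independent standard normal vector $x\in\mathbb R^m$, and accept if

$$\|D^Kx\|\leqslant(4\epsilon)^K\sqrt{2n}.$$

Denote this event by $\mathcal A$. By (2.1) and (2.2), one application of $D$ takes $2q+1$ products. Since $N/(288\gamma)=n/16$, the test takes at most

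$$q+K(2q+1)\leqslant4qK\leqslant n/4$$

products. By (D1) and $\mathbb P(\|x\|^2\leqslant2n)\geqslant1/2$,

$$\mathbb P_N(\mathcal A)\geqslant\pi_\tau/2.\tag{4.3}$$

Now run the same test under $\mathbb P_\nu$, where $\nu=m-2K$. Then $s=N-\nu\leqslant3K$ and $\nu\geqslant N/2$. By Lemma 4.1, $H$ has fewer than $K$ eigenvalues in $(0,\epsilon]$, except with probability at most $\epsilon^{KN/16}\leqslant\epsilon^{K^2/2}$.

Outside this exceptional event, (D2) gives $K$ orthonormal eigenvectors of $D$ with eigenvalues at least one. They are independent of $x$. Acceptance forces each of the $K$ corresponding coordinates of $x$ to have modulus at most $(4\epsilon)^K\sqrt{2n}$. The probability of this is at most

$$\big((4\epsilon)^K\sqrt{2n}\big)^K\leqslant\big(4\epsilon\sqrt{2n}\big)^{K^2}\leqslant\epsilon^{K^2/2}.$$

Hence $\mathbb P_\nu(\mathcal A)\leqslant2\epsilon^{K^2/2}$. Combining this with (4.3), Lemma 4.2, and $\log(1/\epsilon)\geqslant18$, we obtain

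$$\frac{\pi_\tau^2}4\leqslant2e^{9K^2/2}\epsilon^{K^2/2}\leqslant2\epsilon^{K^2/4}.$$

This proves (4.2).

Whenever the method succeeds, at least one of the $2^b$ messages leads to an $\epsilon$-frame. We sum (4.2) over the messages, average over the seed, and use Lemma 4.1:

$$\tfrac12(1-2^{-N})\leqslant3\cdot2^b\,\epsilon^{K^2/8}.$$

Taking logarithms completes the proof. ∎

Together with Theorem 3.3, this gives the precise form of (1.1).

**Corollary 4.4.** *Assume (4.1) with $\epsilon=n^{-8}$. Let $b(q)$ be the least number of bits of a linear method of depth $q$ that outputs an $\epsilon$-basis with probability at least $1/2$ for every $H\in\mathcal H$. If $(\log n)^C\leqslant\gamma q\leqslant N/288$, then*

$$c\left(\frac N{\gamma q}\right)^2\log n\ \leqslant\ b(q)\ \leqslant\ \left(\frac N{\gamma q}\right)^2(\log n)^{C}.$$

*Proof.* In this range, $K\geqslant\max\{1,N/(576\gamma q)\}$. Since $n\geqslant64$, Theorem 4.3 gives

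$$b(q)\geqslant K^2\log_2n-3\geqslant\tfrac12K^2\log_2n .$$

For the upper bound, take $\delta=1/2$, so that $\ell=O(\log n)$. Apply Theorem 3.3 with $p=\lceil\ell^CN/(\gamma q)\rceil\leqslant N$. ∎

**Remark 4.5.** Theorem 4.3 excludes $b=0$ whenever $K\geqslant\max\{k,1\}$. Thus, for $1\leqslant k\leqslant N/8$, a linear method needs depth greater than $N/(288\gamma k)$ to compute $N-k$ vectors without communication. By (3.4), every block of Algorithm 1 that is computed without communication has optimal depth up to logarithmic factors.

The requirement of high accuracy is not essential. If $U$ is a $1/4$-frame, the singular values of $PU$ lie in $[3/4,5/4]$, and $\operatorname{pol}(PU)$ is an exact frame. By Lemma 3.1 and (2.2), it is approximated to accuracy $n^{-8}$ by a recurrence of depth $O((q+\gamma^{-1}\log n)\log n)$, with the same message. Theorem 4.3 then applies at this larger depth.

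### 4.2. The number of communicating processors

We now drop linearity. The processors may run different programs, choose their products adaptively, and perform arbitrary local computations.

**Theorem 4.6.** *Assume (4.1). Consider a parallel algorithm in which each of $p$ processors makes at most $q\geqslant1$ products. Suppose that only a prescribed set of $p_s\geqslant0$ processors sends messages, of any length and in any number of rounds. Suppose also that the algorithm outputs an $\epsilon$-basis with probability at least $1-\delta$ for every $H\in\mathcal H$, where*

$$\delta+2^{-N}<\frac1{2g^4},\qquad g=\min\left\{p,\ \left\lceil\frac{864\,\gamma pq}N\right\rceil\right\}.$$

*Then*

$$q>\frac N{432\,\gamma\,(p_s+1)} .$$

*Proof.* Suppose to the contrary that $(p_s+1)q\leqslant N/(432\gamma)=n/24$. Divide the processors into groups of size $\lfloor n/(24q)\rfloor\geqslant n/(48q)$, the last one possibly smaller. There are at most $g$ groups, and each makes at most $n/24$ products.

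For two groups $a$ and $a'$, possibly equal, let $\mathcal A_{aa'}$ be the event that $|D_{ij}|>4\epsilon$ for some column $i$ owned by $a$ and some column $j$ owned by $a'$. To decide this event, simulate the senders and the two groups, and multiply the columns of these groups by $H$. This takes at most $3n/24+N\leqslant n/4$ products.

By (D1) and Lemma 4.1, $\mathbb P_N(\mathcal A_{aa'})\leqslant\delta+2^{-N}$. Lemma 4.2 therefore gives

$$\mathbb P_{N-1}(\mathcal A_{aa'})\leqslant e^{1/4}(\delta+2^{-N})^{1/2}<0.91\,g^{-2}.$$

Under $\mathbb P_{N-1}$, the matrix $H$ has no eigenvalue in $(0,\epsilon]$ with probability at least $1-\epsilon^{1/2}>0.99$. In that case (D2) gives $\|D\|\geqslant1$, so some entry of $D$ has modulus at least $1/N>4\epsilon$. Hence the at most $g^2$ events $\mathcal A_{aa'}$ have total probability greater than $0.99$. This is a contradiction. ∎

For an algorithm whose total budget $pq$ is $\tilde O(N/\gamma)$, the number $g$ is polylogarithmic, so the condition on $\delta$ is mild. Running Algorithm 1 on $\max\{p_s,1\}\leqslant N$ processors attains the bound up to logarithmic factors. For $p_s=0$, the busiest processor needs, up to such factors, as many products as one processor working alone.

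## 5. Concluding remarks

The inner products in the iteration of [20] cannot be avoided by any linear method of polylogarithmic depth. For a fixed gap, such a method needs nearly as much information as a full Gram matrix. Greater depth reduces this amount quadratically. With $p$ processors, the extra depth fits within the work that each processor has to do anyway, and one exchange of $\tilde O(p^2)$ numbers suffices.

The results have three limitations. First, the quadratic lower bound on bits is proved for linear methods. Arbitrary processor-dependent programs are covered only by Theorem 4.6. Preconditioned methods that mix columns may need a much greater depth to be written in the form (2.1), and the bound is then weaker for them. Second, Algorithm 1 returns a basis of the eigenspace. It does not include the Rayleigh–Ritz step that separates distinct eigenvalues within the cluster. Third, the logarithmic factors have not been optimized, and we report no numerical experiments.

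## Appendix A. Proofs of auxiliary results

We use the following published results.

**Restricted isometry** [10, Theorem 12.32]. Draw $M\geqslant Ct(\log^4\bar n+\log(1/\eta))$ rows of the Walsh–Hadamard matrix independently and uniformly, and divide them by $\sqrt M$. With probability at least $1-\eta$, the resulting matrix $\Psi$ satisfies $\frac12\|x\|^2\leqslant\|\Psi x\|^2\leqslant\frac32\|x\|^2$ for all $x$ with at most $t$ nonzero entries.

**Matrix Chernoff bounds** [18, Theorem 1.1]. Let $X$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $L$, with $\mathbb EX=\mu I$. Then

$$\mathbb P(\lambda_{\min}(X)\leqslant\mu/2)\leqslant re^{-\mu/(8L)},\qquad\mathbb P(\|X\|\geqslant u)\leqslant r2^{-u/L}\quad(u\geqslant2e\mu).$$

**Gaussian matrices** [13, Section 10 and Proposition A.3]. Let $G$ be a standard normal $n\times(n-N)$ matrix, with $n-N\geqslant2$. Then

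$$\mathbb P(\|G\|>3\sqrt n)\leqslant e^{-n/2},\qquad\mathbb P\Big(\sigma_{\min}(G)<\frac{N+1}{2e\sqrt n}\Big)\leqslant2^{-N-1}.$$

*Proof of Lemma 3.1.* The untruncated series, evaluated at $\cos\phi$, is the probability that $\phi+\sigma g$ lies in $[-\theta,\theta]+2\pi\mathbb Z$, where $g$ is standard normal. For $\phi\in[0,\pi]$, the distance from $\phi$ to the boundary of this set is $|\phi-\theta|$. The series therefore differs from the indicator by at most $\mathbb P(|\sigma g|\geqslant w)\leqslant\eta$. Since $\sigma d\geqslant\sqrt{2\log(2/\eta)}\geqslant1$, the truncation error is at most

$$\int_{\sigma d}^\infty u^{-1}e^{-u^2/2}\,du\leqslant\eta .$$

Let $y_t$ be the computed value of $T_t(Y)x$. The step that uses $Yy_i$ introduces an error of norm at most $2\eta'\|y_i\|$. This error reaches $y_t$ through the Chebyshev polynomial of the second kind of degree $t-i-1$, whose norm at $Y$ is at most $t-i$. Induction gives

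$$\|y_t\|\leqslant2\|x\|,\qquad\|y_t-T_t(Y)x\|\leqslant4t^2\eta'\|x\|\qquad(t\leqslant d).$$

The coefficient of $T_t$ has modulus at most $1/t$, and summation completes the proof. ∎

*Proof of Lemma 3.2.* We proceed in four steps.

*Step 1: the norm.* It suffices to treat one sketch, since there are at most $2\ell$ of them. Let $w_i$ be the columns of $W$. As $WW^\top=\bar nI$, the average of $w_iw_i^\top$ is $I$.

By Hoeffding's inequality for the random signs, it is likely that all entries of $V^\top W$ are at most $C\sqrt\ell$ in modulus. Then $\|V^\top w_i\|^2\leqslant C\ell r$ for all $i$. It is also likely that all Gaussian weights in (3.1) are at most $C\sqrt\ell$ in modulus.

The matrix $V^\top\Omega$ is a sum of $\zeta$ terms. Each term is a matrix of $m\leqslant r$ independently sampled columns $V^\top w_i$, multiplied by a diagonal matrix of weights. By the upper Chernoff bound, it is likely that each sampled matrix has squared norm at most $C\ell^2r$. Thus $\|V^\top\Omega\|\leqslant C\zeta\ell^{3/2}\sqrt r$.

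*Step 2: small-ball estimates.* Apply restricted isometry to the $\bar n/2$ draws of deleted rows, with $t=\lfloor c\bar n/\ell^4\rfloor$. Every vector $x=W^\top y$ lies in $\ker\Psi$.

If $t\geqslant1$, order the entries of $x$ by decreasing modulus and split $x=x_0+x_1+\cdots$ into blocks of $t$ entries. Then

$$\sum_{i\geqslant1}\|x_i\|\leqslant\frac{\|x\|_1}{\sqrt t},\qquad\|x_0\|\leqslant\sqrt2\,\|\Psi x_0\|\leqslant\sqrt3\sum_{i\geqslant1}\|x_i\| .$$

Hence $\|x\|\leqslant3\|x\|_1/\sqrt t$. If $t=0$, use $\|x\|\leqslant\|x\|_1$ instead. In either case it is likely that, for a uniform index $i$ and all $y$,

$$\mathbb E_i|w_i^\top y|\geqslant2\alpha\|y\|,\qquad\alpha=c\ell^{-2}.$$

We condition on matrices $W$ with this property. The columns of $\Omega$ are then independent, and identically distributed within each sketch.

Since $\mathbb E_i(w_i^\top y)^2=\|y\|^2$, the Cauchy–Schwarz inequality gives $\mathbb P_i(|w_i^\top y|\geqslant\alpha\|y\|)\geqslant\alpha^2$. Choose the constant in (3.1) so that $\zeta\geqslant4\alpha^{-4}$. Using $1-e^{-u}\geqslant\frac12\min\{u,1\}$, we obtain

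$$\mathbb Ee^{\mathrm iy^\top\omega}=\Big(\mathbb E_ie^{-(w_i^\top y)^2/2}\Big)^\zeta\leqslant\Big(1-\alpha^2\big(1-e^{-\alpha^2\|y\|^2/2}\big)\Big)^\zeta\leqslant e^{-\|y\|^2}+e^{-1/\alpha^2}.$$

Let $\Pi$ be a fixed orthogonal projector, and let $u>0$. Set $y=\sqrt{2/u}\,\Pi g$ with $g$ standard normal, and average over $g$. The left side becomes $\mathbb Ee^{-\|\Pi\omega\|^2/u}$. Markov's inequality then gives

$$\mathbb P(\|\Pi\omega\|^2\leqslant u)\leqslant e\Big[(1+4/u)^{-\operatorname{rank}(\Pi)/2}+e^{-1/\alpha^2}\Big].\tag{A.1}$$

*Step 3: the rough lower bound.* The distance from one column of $V^\top\Omega$ to the span of the others has the form $\|\Pi\omega\|$, where $\Pi\neq0$ is independent of $\omega$. By (A.1), it is likely that all these distances are at least $e^{-C\ell}$. The smallest singular value is at least the smallest distance divided by $\sqrt m$.

*Step 4: the sharp lower bound.* Let $h=r-m\geqslant k_0$. Partition the columns of each sketch into as few groups as possible of size at most $\lceil4r/h\rceil$. There are at most $h/4+2\ell\leqslant h/2$ groups in total.

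Add to each group one further independent column from the same sketch, and call the enlarged $r$-row matrix $\tilde M$. Then delete a uniformly chosen column $i_\Gamma$ from each enlarged group $\Gamma$, independently. By exchangeability, the remaining matrix $M$ has the law of $V^\top\Omega$.

The matrix $\tilde M$ has at most $r-h/2$ columns. Apply (A.1) with rank at least $h/2$ and $u=h/(C\ell)$, taking $k_0$ large enough that $u\geqslant4$. It is likely that every column has squared distance at least $h/(C\ell)$ from the span of the others. Fix such an $\tilde M$, and let $(y_i)$ be the dual basis of its columns within their span. The norms $\|y_i\|$ are the reciprocals of these distances, so $\|y_i\|^2\leqslant C\ell/h$. Put

$$Y=\sum_iy_iy_i^\top,\qquad\hat Y=\sum_\Gamma|\Gamma|\,y_{i_\Gamma}y_{i_\Gamma}^\top .$$

Then $\mathbb E\hat Y=Y$, and the summands of $\hat Y$ are independent with norm at most $L=C\ell r/h^2$.

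Let $a=\lceil C\ell\rceil$ and $\mu=aL$, and regard $\mu I$ as a sum of $a$ copies of $LI$. The matrix

$$(Y+\mu I)^{-1/2}(\hat Y+\mu I)(Y+\mu I)^{-1/2}$$

has mean $I$ and independent summands of norm at most $1/a$. By the lower Chernoff bound, it is likely that $\hat Y+\mu I\geqslant\frac12(Y+\mu I)$.

For $z=Mx$, duality gives $z^\top\hat Yz=0$ and $z^\top Yz=\|x\|^2$. Therefore

$$\|x\|^2\leqslant\mu\|Mx\|^2\leqslant C\ell^2\frac r{h^2}\|Mx\|^2 ,$$

which is the required bound. ∎

*Proof of Lemma 4.1.* By the Gaussian estimates, with probability at least $1-2^{-N}$ we have $\|H\|\leqslant1$ and

$$\vartheta_{N+1}\geqslant2\sqrt{\lambda_{N+1}}\geqslant\frac N{3en}\geqslant2\gamma .$$

Since $\vartheta_N=0$, this proves the first assertion.

For the second, suppose that $G^\top G$ has $j$ eigenvalues not exceeding $9n\epsilon$. The principal $j\times j$ minors of $(G^\top G)^{-1}$ then sum to at least $(9n\epsilon)^{-j}$. There are at most $n^j$ of them, so one is at least $(9n^2\epsilon)^{-j}$.

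The reciprocal of the minor with index set $\mathcal I$ equals $\det(G^\top G)/\det(G_{\mathcal I^c}^\top G_{\mathcal I^c})$. By Gram–Schmidt, this is a product of independent $\chi^2$ variables with $\nu+1,\dots,\nu+j$ degrees of freedom. Let $\beta=\lfloor\nu/2\rfloor\geqslant N/8$. For $d\geqslant2\beta+1$,

$$\mathbb E(\chi_d^2)^{-\beta}=\prod_{i=1}^\beta(d-2i)^{-1}\leqslant1 .$$

By Markov's inequality and a union bound, the probability in question is at most

$$n^j(9n^2\epsilon)^{j\beta}\leqslant(n^4\epsilon)^{j\beta}\leqslant\epsilon^{j\beta/2}\leqslant\epsilon^{jN/16}.\qquad\blacksquare$$

*Proof of Lemma 4.2.* We may assume that the test multiplies $GG^\top$ by exactly $Q=\lfloor n/4\rfloor$ orthonormal vectors. Let $G$ have $r$ columns. In an orthonormal basis that begins with the first query, rotational invariance gives

$$GG^\top=\begin{pmatrix}a&\sqrt a\,g^\top\\\sqrt a\,g&gg^\top+G'G'^\top\end{pmatrix}.$$

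Here $a\sim\chi_r^2$, the vector $g\in\mathbb R^{n-1}$ and the matrix $G'\in\mathbb R^{(n-1)\times(r-1)}$ are standard normal, and the three are independent. The first product reveals exactly $(a,g)$. Every later product is equivalent to a product with $G'G'^\top$.

By induction, the transcript is a function of the seed of the test and of independent variables $(a_i,g_i)_{i\leqslant Q}$, with $a_i\sim\chi^2_{r-i+1}$. Neither this function nor the law of the $g_i$ depends on $r$.

Let $\varphi_d$ be the $\chi_d^2$ density. For $|s'|<d$, direct integration gives

$$\int_0^\infty\frac{\varphi_d^2}{\varphi_{d+s'}}=\frac{\Gamma(\frac{d+s'}2)\,\Gamma(\frac{d-s'}2)}{\Gamma(\frac d2)^2}.$$

In either direction of the comparison, $s'=\pm s$ and $d-s\geqslant n-2N-Q\geqslant n/2$. Since $(\log\Gamma)''(u)\leqslant2/u$ for $u\geqslant1$, the logarithm of this integral is at most

$$\Big(\frac s2\Big)^2\frac8n=\frac{2s^2}n .$$

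The likelihood ratio of $(a_1,\dots,a_Q)$ therefore has second moment at most $e^{2Qs^2/n}\leqslant e^{s^2/2}$. Both assertions follow from the Cauchy–Schwarz inequality. ∎
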